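# A Short Proof for the Monotone Scaled Potential Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short, self-contained proof of Anstreicher's results on the monotone version of Ye's potential reduction algorithm for linear programming. Assume a strictly feasible primal-dual starting pair, a potential parameter $q\ge n+\sqrt n$, and a switching threshold $0<\eta\le0.59$. Then every step is monotone in both objectives and lowers the potential by an amount bounded below in terms of $\eta$ alone. Each dual update is also at least as strong as Ye's update from the same point. The original analysis assumes $\eta<0.35$. Descent on dual steps follows here from a comparison of the lengths of two vectors, and the stronger lower bound is read off from the formula for the dual slack.

## 1. INTRODUCTION

An algorithm that reduces a potential function, as that of Karmarkar (1984) does, can increase the linear objective along the way. Anstreicher (1986) showed how to prevent this in the projective algorithm. Anstreicher (1991) did the same for the $O(\sqrt nL)$-iteration algorithm of Ye (1991), which uses the primal-dual potential of Tanabe (1988) and Todd and Ye (1990). His remedy is to project an uphill search direction onto the subspace where the objective is constant. He proved that primal steps still lower the potential by a constant, that dual steps do too, and that the lower bound produced by a dual step can only improve.

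The first two of these results are obtained there by reduction to estimates of Ye (1991) and Freund (1991), which are quoted without proof. Most of the work is in the dual estimate. Its usual proof splits the potential into a gap term and a centrality term; see Ye (1997), and Todd (1997) for a survey. One bounds the old centrality term by the arithmetic-geometric mean inequality and the new one by expanding the logarithm. One then estimates the ratio of the gaps and converts it into a decrease independent of $n$. Anstreicher's third result has a separate proof, which expands the difference of two gaps and cancels terms.

We shorten both of these arguments. Choose the units of the objective so that the current gap equals $q$. The scaled dual slack is then $e+g$, where $e$ is the vector of ones and $g$ is the gradient of the potential. Up to a harmless factor, a dual step replaces $g$ by its projection. The gradient always has length at least $1$, whereas a dual step is taken only if the projection has length less than $\eta$. This comparison gives the descent, by the same lemma that handles primal steps. The splitting, the mean inequality and the gap-ratio estimate are not needed. For the lower bound, we observe that the two competing slacks lie on one line, along which the gap is visibly monotone.

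The tools are not new. The algorithm, the identity $g^T\hat d=\|\hat d\|^2$, and the use of homogeneity in Proposition 3.2 come from Anstreicher (1991), and the primal estimate is the standard one. Part (a) of our lemma is the usual pair of bounds for the logarithmic barrier; see Nesterov (2004) and Roos, Terlaky, and Vial (2005). The latter authors use the function $\Phi$ below as a proximity measure, and Tone (1989) carried Ye's approach over to a barrier function method. One-parameter families of dual slacks appear in Ye (1991) and Gonzaga (1991, 1992). Our contribution is their use in the proofs of Propositions 3.2 and 3.3. None of the proofs depends on a cited result.

## 2. THE SCALED POTENTIAL ALGORITHM

For an $m\times n$ matrix $A$, the primal and dual problems are

$$
\mathrm{LP}:\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad
\mathrm{LD}:\ \max\{b^T\pi: A^T\pi+s=c,\ s\ge0\}.
$$

A feasible pair has gap $x^Ts=c^Tx-b^T\pi$, and is *strictly feasible* if $x,s>0$. Fix $\nu\ge1$ and $0<\eta<1$, put $q=n+\nu\sqrt n$, and define

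$$
G(x,s)=q\ln(x^Ts)-\sum_{j=1}^n\ln(x_js_j).
$$

Let $\bar x$, $(\bar\pi,\bar s)$ be the current strictly feasible pair. With $\bar X=\operatorname{diag}(\bar x)$ and $\kappa=q/\bar x^T\bar s$, set

$$
y=\bar X^{-1}x,\qquad t=\kappa\bar Xs,\qquad \bar A=A\bar X,\qquad \bar c=\kappa\bar Xc .
$$

This multiplies objective values and gaps by $\kappa$, and changes $G$ by an additive constant. The current pair becomes $(e,\bar t)$, where $e^T\bar t=q$. The scaling differs from Anstreicher's only by the factor $\kappa$, which has no effect on the iterates.

Write $u_p$ for the orthogonal projection of $u$ onto the nullspace of $\bar A$. A vector $t\ge0$ is a feasible scaled dual slack exactly when $t_p=\bar c_p$. The gradient of $G(\cdot,\bar t)$ at $e$ and its projection are

$$
g=\bar t-e,\qquad d=g_p=\bar c_p-e_p .
$$

Since $e^Tg=\nu\sqrt n$, the Cauchy-Schwarz inequality gives

$$
\|g\|\ge\nu\ge1. \tag{2.1}
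$$

If $\|d\|\ge\eta$, Ye's algorithm moves the primal point from $e$ along $-d$. Otherwise it replaces the slack $\bar t=e+g$ by $t'=e+d$.

One lemma controls both kinds of step. For $u>-1$ and $h>-e$, let

$$
\omega(u)=u-\ln(1+u),\qquad \Phi(h)=\sum_{j=1}^n\omega(h_j).
$$

The function $\omega$ vanishes at $0$ and increases strictly as $u$ moves away from $0$ in either direction.

**LEMMA 2.1.** *Let $h>-e$.*

(a) *We have $\Phi(h)\ge\omega(\|h\|)$. If $\|h\|<1$, then also $\Phi(h)\le\omega(-\|h\|)$.*

(b) *We have*

$$
G(e+h,\bar t)-G(e,\bar t)\le g^Th+\Phi(h), \tag{2.2}
$$

$$
G(e,e+h)-G(e,\bar t)\le \Phi(h)-\Phi(g). \tag{2.3}
$$

*Proof.* (a) In the identity $\omega(u)=u^2\int_0^1\tau(1+\tau u)^{-1}\,d\tau$, the integral decreases with $u$. Apply this with $-\|h\|\le h_j\le\|h\|$ and sum over $j$.

(b) The current gap is $q$, and $q\ln(z/q)\le z-q$ for $z>0$. So the change in the first term of $G$ is at most the change in the gap. That change is $g^Th+e^Th$ in (2.2) and $e^Th-e^Tg$ in (2.3). Adding the changes in the barrier terms gives the right-hand sides. ∎

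## 3. MONOTONICITY

A step along $-d$ raises the objective when $\bar c^Td<0$. To correct this, add a multiple of $\bar c_p$ to $d$. For $\lambda\ge0$ define

$$
d_\lambda=d+\lambda\bar c_p,\qquad
t_\lambda=\frac{e+d_\lambda}{1+\lambda}=\bar c_p+\frac{e-e_p}{1+\lambda}. \tag{3.1}
$$

Ye's direction and slack are $d_0=d$ and $t_0=t'$.

Let $\hat\lambda=0$ if $\bar c^Td\ge0$. Otherwise $\bar c_p\ne0$, and we let $\hat\lambda=-\bar c^Td/\|\bar c_p\|^2>0$. Put $\hat d=d_{\hat\lambda}$ and $\hat t=t_{\hat\lambda}$. In the second case $\hat d$ is the projection of $g$ onto $\{h:\bar Ah=0,\ \bar c^Th=0\}$, and $\hat d$, $\hat t$ are Anstreicher's direction and slack. In both cases $\hat\lambda\,\bar c_p^T\hat d=0$, so the decomposition $g_p=\hat d-\hat\lambda\bar c_p$ is orthogonal. Thus

$$
\bar c^T\hat d\ge0,\qquad g^T\hat d=\|\hat d\|^2,\qquad \|\hat d\|\le\|d\|. \tag{3.2}
$$

The monotone algorithm proceeds as follows. If $\|\hat d\|\ge\eta$, it keeps the dual point and moves the primal point to

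$$
y(\alpha)=e-\alpha\,\hat d/\|\hat d\|,
$$

where we take $\alpha=\eta/(1+\eta)$. Otherwise it keeps the primal point and replaces $\bar t$ by $\hat t$. It then undoes the scaling and repeats. We first treat the primal step.

**PROPOSITION 3.1.** *Let $\|\hat d\|\ge\eta$. For $0<\alpha<1$ the point $y(\alpha)$ is strictly feasible, and $\bar c^Ty(\alpha)\le\bar c^Te$, with equality if $\bar c^Td<0$. For $\alpha=\eta/(1+\eta)$,*

$$
G(y(\alpha),\bar t)-G(e,\bar t)\le-\epsilon_P,\qquad\text{where }\ \epsilon_P=\omega(\eta)>0 .
$$

*Proof.* Feasibility follows from $\bar A\hat d=0$ and $\alpha<1$. The claims about the objective follow from the choice of $\hat\lambda$. By (2.2), (3.2) and Lemma 2.1(a), the change in $G$ is at most $-\alpha\eta+\omega(-\alpha)$. At $\alpha=\eta/(1+\eta)$ this equals $-\omega(\eta)$. ∎

We treat the dual step for every $\lambda\ge0$, which covers $t'$ and $\hat t$ together.

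**PROPOSITION 3.2.** *Let $\lambda\ge0$ and $\|d_\lambda\|<\eta\le0.59$. Then $t_\lambda$ is a strictly feasible dual slack, $e^Tt_\lambda<e^T\bar t$, and*

$$
G(e,t_\lambda)-G(e,\bar t)\le-\epsilon_D,\qquad\text{where }\ \epsilon_D=\omega(1)-\omega(-\eta)>0 .
$$

*Proof.* By (3.1), $(t_\lambda)_p=\bar c_p$. Since $\|d_\lambda\|<1$, we have $t_\lambda>0$ and $e^Tt_\lambda<n+\sqrt n\le q$. Dividing a slack by $1+\lambda$ lowers $G$ by $(q-n)\ln(1+\lambda)\ge0$. Hence (2.3), Lemma 2.1(a) and (2.1) give

$$
G(e,t_\lambda)-G(e,\bar t)\le\Phi(d_\lambda)-\Phi(g)\le\omega(-\eta)-\omega(1).
$$

Finally, $\omega(-0.59)<0.302<1-\ln2=\omega(1)$. ∎

By (3.2), the monotone algorithm takes a dual step at every point where Ye's algorithm would. The two updates coincide if $\bar c^Td\ge0$. The next result compares them in the other case. The primal point is fixed, so a smaller gap means a larger dual objective.

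**PROPOSITION 3.3.** *If $\bar c^Td<0$, then*

$$
e^Tt'-e^T\hat t=\frac{\hat\lambda}{1+\hat\lambda}\,\|e-e_p\|^2\ge0,
$$

*and the difference is zero only when $b=0$.*

*Proof.* By (3.1), $e^Tt_\lambda=e^T\bar c_p+\|e-e_p\|^2/(1+\lambda)$. Compare $\lambda=0$ with $\lambda=\hat\lambda>0$, and note that $e=e_p$ exactly when $b=\bar Ae=0$. ∎

The convergence bound now follows.

**THEOREM 3.4.** *Let $\nu\ge1$, $0<\eta\le0.59$, and $\epsilon=\min\{\epsilon_P,\epsilon_D\}$. From any strictly feasible pair $x^0$, $(\pi^0,s^0)$, the monotone algorithm generates strictly feasible pairs with $c^Tx^k$ nonincreasing and $b^T\pi^k$ nondecreasing. Every step lowers $G$ by at least $\epsilon$, and*

$$
\nu\sqrt n\,\ln\big((x^k)^Ts^k\big)\le G(x^0,s^0)-k\epsilon .
$$

*Every dual step attains a dual objective value at least as large as the value given by $t'$ at the same point. The value is strictly larger if $\bar c^Td<0$ and $b\ne0$.*

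*Proof.* Apply Propositions 3.1–3.3 at each iteration. For the displayed bound, $x_js_j\le x^Ts$ gives $G(x,s)\ge(q-n)\ln(x^Ts)$. ∎

In particular, let $L$ be the input length, let $\nu$ and $\eta$ be fixed, and suppose $G(x^0,s^0)\le O(\sqrt nL)$. For any constant $C$, the gap is then below $2^{-CL}$ after $O(\sqrt nL)$ iterations, which is the accuracy needed for the usual rounding to an exact solution. The feasibility, monotonicity and descent claims also hold if either step is replaced by a linesearch along the same ray that stays strictly feasible and does at least as well in $G$.

We close with two remarks that are not needed for the proof.

*The constants.* Anstreicher (1991) quotes $\epsilon_P=\eta^2/4$, and $\epsilon_D=0.358$ for $\eta=0.2$. The argument above recovers both. The integral formula for $\omega$ gives $\omega(\eta)\ge\eta^2/4$. On a dual step, the proof of (2.3) discarded the quantity $q\,\omega(z/q-1)$, where $z=n+e^Td_\lambda\le q-(\nu-\eta)\sqrt n$. Since $\omega(u)\ge u^2/2$ for $-1<u\le0$, and $q\le2\nu^2n$, this quantity is at least

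$$
\frac{(\nu-\eta)^2n}{2q}\ge\frac{(1-\eta)^2}{4}.
$$

Adding this to $\epsilon_D$ gives a decrease of more than $0.443$ at $\eta=0.2$.

*The threshold.* Anstreicher's dual step result inherits the condition $\eta<0.35$ from the estimate it invokes. Some such condition is necessary. Fix $\nu$, take $n=3$, and for small $\delta>0$ let

$$
a=\sqrt{\delta(1-\delta)/2},\qquad u=(\delta,\,1+a,\,1-a)^T.
$$

Let $\bar c=\bar t$ be the multiple of $(a/(1-\delta),\,2,\,1)^T$ whose entries sum to $q$. Put $\bar A=(2\bar t-u)^T$ and $b=\bar Ae$. The vector $u-e$ is orthogonal to $u$ and $\bar t$, so $d_\lambda=u-e$ at $\lambda=1$. As $u$ and $\bar t$ are not parallel, $\bar c^Td=-\|\bar c_p\|^2<0$. Hence $\hat\lambda=1$, $\hat t=u/2$, and $\|\hat d\|^2=1-\delta<1$. Yet $G(e,\hat t)-G(e,\bar t)=\tfrac12\ln(1/\delta)+O(1)$, which is positive for small $\delta$.
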